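# Berry–Esseen and Edgeworth Theorems for the Full Vector of Order Statistics of Noisy Locally Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate the joint law of all $n$ order statistics of a sample that has a dependency graph of bounded degree. The approximating law is that of an i.i.d. sample reweighted by the exponential of a $U$-statistic. If the data contain conditionally independent noise with bounded densities, an explicit quadratic weight gives the optimal total variation error $O(n^{-1/2})$, and a weight of degree $s+1$ gives $O(n^{-s/2})$ for every $s$. Without such noise, convergence in total variation can fail. Assuming instead bounded conditional densities and nondegenerate variances, we show that the quadratic approximation holds with error $O(n^{-1/2}\log^{5/2}n)$ once $O(\log^2n)$ observations may be changed. The observations need not be identically distributed or real valued.

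## 1. Introduction

For i.i.d. observations, the central limit theorem for sample quantiles is understood far beyond its first order. Joint densities of order statistics are explicit, and they lead to Berry–Esseen bounds and Edgeworth expansions, even in total variation (see Reiss (1989)). No such formula is available for dependent data. There the usual tools are the Bahadur representation, extended to $m$-dependent sequences by Sen (1968), and the reduction of a quantile to a sum of indicators. Lahiri and Sun (2009) obtained the rate $n^{-1/2}$ for one quantile of a strongly mixing sequence. Dey and Terlov (2022) combined the reduction with Stein's method to treat finitely many quantiles under local dependence. For the median and bounded neighborhoods their bound is $O(n^{-1/2}\log n)$, and they conjectured that the exact order is $n^{-1/2}$.

In this work we approximate the law of the entire sorted sample. A Gaussian law cannot be accurate at this resolution, since spacings are asymptotically exponential even for independent data. We show instead that, under the regularity assumptions of Section 1.3, sorting turns local dependence into a weak interaction among all pairs of otherwise independent points. When the data contain independent noise, the total variation error is $O(n^{-1/2})$, and interactions among triples, quadruples and so on give an expansion to every order. One bound then covers any number of quantiles, the spacings, and every other symmetric statistic.

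The closest earlier results concern independent blocks. Han and Niles-Weed (2024) and Liang and Han (2025) bound the $\chi^2$-divergence between a permuted sample of independent, non-identically distributed variables and an i.i.d. sample. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) compute the second moment of the likelihood ratio for independent pairs whose pairing is lost. The latter paper also uses, as a test statistic, the Gaussian likelihood ratio that underlies our quadratic weight. We know of no earlier error bound or expansion for the law of the full sorted sample under local dependence.

### 1.1. Stein's method

We connect the data to an i.i.d. sample by resampling each observation with a probability that grows from $0$ to $1$. Along this path we prove a Stein-type identity: the derivative of the expectation of a symmetric function is its covariance with a $U$-statistic, up to high-order differences. Those differences are small because they can be spread over the many points of the sample that are already i.i.d.

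Local expansions of high order go back to Barbour (1986); see also Liu and Austern (2022). Integration by parts against injected noise is the idea behind the Wasserstein bounds of Bonis (2020) and Fang and Koike (2022). Here we apply both to the sample itself rather than to a sum.

### 1.2. Notations

- $\mathcal X$ is a Polish space with a probability measure $\lambda$, and $L_0^2$ is the mean-zero subspace of $L^2(\lambda)$.
- A *kernel of order $r$* is a bounded measurable function on $\mathcal X^r$. It is *degenerate* if its $\lambda$-integral in each variable vanishes. For such $g$ and $y\in\mathcal X^n$ we put
$$V(g)(y):=n^{1-r}\sum_{i_1,\dots,i_r\text{ distinct}}g(y_{i_1},\dots,y_{i_r}).$$
- $d(x,y):=\min_\pi|\{a:x_a\ne y_{\pi(a)}\}|$, with $\pi$ ranging over permutations, counts the points in which two unordered samples differ.
- Constants $c,C$ depend only on the parameters $A,D,s,M$ below and on exponents fixed in the proofs. We always take $n$ large in terms of these.

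### 1.3. Setup

Let $X=(X_1,\dots,X_n)$ take values in $\mathcal X^n$, and let $\lambda:=n^{-1}\sum_a\mathcal L(X_a)$. Densities are taken with respect to powers of $\lambda$. Let $P$ be the law of $X$ after a uniformly random permutation. For real data, $P$ and the law of the order statistics determine each other. Fix $A,D\ge1$.

**Assumption 1.1.** There is a graph on $[n]$, with closed neighborhoods $N_a$ of size at most $D$, such that $X_S$ and $X_{S'}$ are independent whenever $S$ and $S'$ are disjoint and joined by no edge.

**Assumption 1.2.**

1. The conditional law of each $X_a$, given all other observations, has a density bounded by $A$.
2. $\operatorname{Var}(\sum_af(X_a))\ge n\|f\|_2^2/A$ for all $f\in L_0^2$.

**Assumption 1.3 (noise).** There is a random element $\Theta$ given which the $X_a$ are independent with densities $f_a$. These satisfy $\varepsilon_a\le f_a\le A$, where the $\varepsilon_a\in[0,1]$ are functions of $\Theta$ and $\mathbb P(\sum_a\varepsilon_a<n/A)\le Ae^{-n/A}$.

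Assumption 1.3 implies Assumption 1.2 with $2A$ in place of $A$, because $\operatorname{Var}(f(X_a)\mid\Theta)\ge\varepsilon_a\|f\|_2^2$.

Let $p_a$ and $p_{ac}$ be the densities of $X_a$ and $(X_a,X_c)$, and define
$$k(x,y):=\frac1n\sum_{a\ne c}\big(p_{ac}(x,y)-p_a(x)p_c(y)\big)-\frac1n\sum_a(p_a(x)-1)(p_a(y)-1).$$
Only adjacent pairs contribute to the first sum. Thus $k$ is symmetric, degenerate and bounded by $C$, and we fix a version with these properties everywhere. Its integral operator $K$ satisfies
$$\operatorname{Var}\Big(\sum_af(X_a)\Big)=n\langle f,(I+K)f\rangle,\qquad f\in L_0^2.\tag{1.1}$$
Writing $k_x:=k(x,\cdot)$, the operator $K(I+K)^{-1}$ has the bounded kernel
$$b(x,y):=k(x,y)-\langle k_x,(I+K)^{-1}k_y\rangle .$$
We put
$$\Lambda(y):=\tfrac12V(b)(y)=\frac1{2n}\sum_{a\ne c}b(y_a,y_c).$$
Given $M>0$ and a bounded symmetric function $\Lambda'$ with $\lambda^n$-mean zero, let $\nu_{\Lambda'}$ be the probability measure
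$$d\nu_{\Lambda'}\ \propto\ e^{\Lambda'}\,\mathbf 1_{\{\Lambda'\le M\log n\}}\,d\lambda^n .$$
The indicator removes large deviations, which could otherwise dominate the normalizing constant.

### 1.4. Main results

**Theorem 1.4.** Suppose Assumptions 1.1 and 1.3 hold, and let $s\ge1$ be an integer. There is $M_0=M_0(A,D,s)$ such that the following holds for every fixed $M\ge M_0$. There are symmetric degenerate kernels $b_r$ of orders $r=1,\dots,s+1$, with
$$\|b_1\|_\infty\le C/n,\qquad\|b_2-b/2\|_\infty\le C/n,\qquad\|b_r\|_\infty\le C,$$
such that $\Lambda^{(s)}:=\sum_{r=1}^{s+1}V(b_r)$ satisfies
$$d_{TV}(P,\nu_{\Lambda^{(s)}})\le Cn^{-s/2}.$$
For $s=1$ one can take $\Lambda^{(1)}=\Lambda$.

The kernels solve a finite linear system constructed in Proposition 3.3. Since $\Lambda$ depends only on $\lambda$ and $k$, the case $s=1$ has an immediate consequence.

**Corollary 1.5.** If two samples satisfy Assumptions 1.1 and 1.3 with the same $\lambda$ and $k$, then the laws of any symmetric statistic of the two samples are within $Cn^{-1/2}$ in total variation. In particular, if such a sample is pairwise independent and identically distributed, every Kolmogorov or total variation bound for a symmetric statistic of i.i.d. data holds for it with an added term $Cn^{-1/2}$.

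Without noise, total variation is too strong a metric (see Section 5). The next theorem shows that the obstruction involves very few observations.

**Theorem 1.6.** Suppose Assumptions 1.1 and 1.2 hold. There is $M_0=M_0(A,D)$ such that the following holds for every fixed $M\ge M_0$, with $Y\sim\nu_\Lambda$.

1. There is a coupling of $X$ and $Y$ with
$$\mathbb P\big(d(X,Y)>C\log^2n\big)\le C\,\frac{\log^{5/2}n}{\sqrt n}.$$
2. For each $1\le L\le\sqrt n$ there is a coupling with $\mathbb P(d(X,Y)>L)\le CL^{-c}$.

For real data, $d(X,Y)\le L$ with $L$ an integer implies $Y_{(j-L)}\le X_{(j)}\le Y_{(j+L)}$ for all $L<j\le n-L$ simultaneously.

**Remark 1.7.** Our hypotheses are stronger than those of Dey and Terlov (2022), who allow growing neighborhoods and need no joint densities. Some density assumption is unavoidable here: if every observation is duplicated and $\lambda$ has no atoms, then $d(X,Y)\ge n/2$ for every $Y$ with a density. We do not track the dependence on $D$, and we do not know whether the logarithms in Theorem 1.6 are necessary.

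### 1.5. Organization

Section 2 treats the moving-average model. Section 3 contains the preliminary results, and Section 4 proves Theorems 1.4 and 1.6. Section 5 discusses optimality and computes the exact Berry–Esseen constant for a single quantile of noisy data.

## 2. Application to the moving-average model

Let $X_t=\mu+\sum_{j=0}^qc_j\zeta_{t-j}$ with $c_0=1$ and i.i.d. innovations $\zeta_j$. Assumption 1.1 holds with $D=2q+1$. To handle the tails, we *clamp* the data, replacing $X_t$ by the nearest point of a fixed compact interval. If the interior of that interval contains the $\alpha$- and $(1-\alpha)$-quantiles, then clamping changes no order statistic of rank between $\alpha n$ and $(1-\alpha)n$, except with exponentially small probability.

**Proposition 2.1.** Suppose that $\sum_jc_jz^j$ has no zero on the unit circle.

1. If the innovations are Gaussian, the clamped data satisfy Assumption 1.3.
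2. If the innovations have a positive density with Lipschitz logarithm, the clamped data satisfy Assumption 1.2. This covers Laplace, logistic and Student innovations.

*Proof.* (1) The spectral density is bounded below. Hence we can write $X_t=\Theta_t+\sigma\zeta'_t$, where $\sigma>0$, the sequence $\Theta$ is stationary, Gaussian and $q$-dependent, and $\zeta'$ is independent standard Gaussian noise. Given $\Theta$, the clamped variables are independent with bounded densities. These densities are bounded below when $|\Theta_t-\mu|\le1$. By $q$-dependence this happens for at least $cn$ indices, except with exponentially small probability.

(2) The filter has a summable two-sided inverse. Translating $\zeta$ by $\delta$ times a shift of this inverse adds $\delta$ to one $X_t$ and fixes all the others. It multiplies probabilities by at most $e^{C|\delta|}$. The conditional Lebesgue density of $X_t$ therefore has a $C$-Lipschitz logarithm, so it is bounded. The marginal density is positive and continuous, and Assumption 1.2(1) follows after clamping.

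The kernels $k$ converge uniformly as $n\to\infty$, to the kernel of a compact operator $K_\infty$. It remains to show that $(I+K_\infty)f=0$ forces $f=0$. Such an $f$ is bounded, and we extend it to $\mathbb R$ by clamping.

Given the innovations with indices outside $(q+1)\mathbb Z$, the block sums $\sum_{t=j}^{j+q}f(X_t)$, $j\in(q+1)\mathbb Z$, are independent. Since the long-run variance vanishes, $\sum_{t=0}^qf(X_t)$ does not depend on $\zeta_0$. By positivity of the densities,
$$\sum_{t=0}^q\big(f(x_t+c_t\delta)-f(x_t)\big)=0\quad\text{for a.e. }(\delta,x_0,\dots,x_q).$$
So for a.e. $\delta$ the function $f(x+\delta)-f(x)$ is a.e. constant in $x$. As $f$ is bounded and has mean zero, $f=0$. $\square$

Thus the joint law of all central order statistics of such a Gaussian moving average has a total variation expansion of every order. Theorem 1.6 applies to the innovations in part (2).

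## 3. Preliminary Results

Assumptions 1.1 and 1.2 are in force throughout this section.

### 3.1. Resampling and moment bounds

For $\rho\in[0,1]$, construct $Z=Z(\rho)$ by independently keeping each $X_a$ with probability $\rho$. Otherwise replace $X_a$ by a *fresh* point, meaning an independent draw from $\lambda$. Then $Z(0)\sim\lambda^n$ and $Z(1)=X$. The vector $Z$ satisfies both assumptions, has average marginal $\lambda$, and obeys (1.1) with $\rho^2K$ in place of $K$. We write $Z^B$ for $Z$ with the coordinates in $B$ replaced by fresh points.

Call $i=(i_1,\dots,i_r)$ *separated* if its entries are at pairwise graph distance at least $4$. For a degenerate kernel $g$ of order $r$, let $g_i$ be $g$ centered in its $l$th variable with respect to $\mathcal L(Z_{i_l})$, for every $l$. Then
$$\sum_{i\text{ distinct}}g(Z_i)=\sum_{i\text{ separated}}g_i(Z_i)+\sum_{l\le Cn^{r-1}}\varphi_l(Z),\tag{3.1}$$
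where each $\varphi_l$ involves at most $r$ coordinates, is linear in $g$, and is bounded by $C\|g\|_\infty$.

To see this, note that by degeneracy, evaluating a variable of $g$ at $Z_a$ is the same as integrating it against
$$(\delta_{Z_a}-\mathcal L(Z_a))+(\mathcal L(Z_a)-\lambda).$$
Multiply out over the $r$ variables. The product of the first summands gives $g_i$. In any other product, sum first over an index that carries the second summand. Since $\sum_a(\mathcal L(Z_a)-\lambda)=0$, the sum over the indices different from the remaining $r-1$ has bounded density. Finally, only $O(n^{r-1})$ tuples are not separated.

**Lemma 3.1.** Let $g$ be a degenerate kernel of order $r$ with $\|g\|_\infty\le1$, and let $U:=\sum_{i\text{ distinct}}g(Z_i)$.

1. $\|U\|_p\le C_{p,r}\,n^{r/2}$ for every $p\ge2$.
2. If $r=2$, then $\|U\|_p\le Cpn$ for every $p\ge2$.

For i.i.d. points from $\lambda$, both bounds hold for every sample size.

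*Proof.* (1) The random measure $\eta:=\sum_a\delta_{Z_a}-n\lambda$ is centered. A joint cumulant measure of $\delta_{Z_{a_1}},\dots,\delta_{Z_{a_j}}$ vanishes unless the indices span a connected subgraph. So the $j$th cumulant measure of $\eta$ has total variation at most $C_jn$, and $\mathbb E\eta^{\otimes u}$ has total variation at most $C_un^{u/2}$. Taking even moments gives
$$\Big\|\int h\,d\eta^{\otimes u}\Big\|_p\le C_{p,u}\,n^{u/2}\|h\|_\infty .$$
By inclusion–exclusion over partitions of $[r]$, $U$ is a linear combination of integrals of diagonal restrictions of $g$ against powers of $\eta+n\lambda$. For a singleton block the part $n\lambda$ contributes nothing. For a block of size $j\ge2$ it contributes a factor $n\le n^{j/2}$. This proves (1).

(2) By (3.1) it suffices to treat separated pairs. We reduce to independent sets, in the spirit of Janson (2004). Mark each vertex independently with probability $1/2$, and let $\mathcal I$ consist of the marked vertices with no marked neighbor. A separated pair lies in $\mathcal I$ with probability $\pi_{ac}\ge4^{-D}$. Our sum is the average over $\mathcal I$ of the sum of $g_{(a,c)}(Z_a,Z_c)/\pi_{ac}$ over separated pairs in $\mathcal I$.

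For fixed $\mathcal I$ the variables involved are independent. Apply the martingale inequality $\|\sum_jd_j\|_p^2\le(p-1)\sum_j\|d_j\|_p^2$ of Rio (2009), first in the larger index and then, conditionally, in the smaller. This gives the bound $Cpn$. $\square$

### 3.2. Local expansions

Let $\Pi_a$ integrate the $a$th variable against $\lambda$, and put $\Delta_a:=I-\Pi_a$. Write $\Pi_S$ and $\Delta_S$ for the products over $a\in S$. For every $B\subseteq[n]$,
$$I=\sum_{S\subseteq B}\Delta_S\Pi_{B\setminus S}.\tag{3.2}$$
From now on $H$ denotes a bounded symmetric function on $\mathcal X^n$. A *term of order $j$* is a functional
$$\tau(H)=\mathbb E\big[\varphi(W_B)\,(\Delta_S\Pi_{B\setminus S}H)(W)\big],$$
where $S\subseteq B$, $|S|=j$, $|B|\le C$ and $\|\varphi\|_\infty\le C$. The vector $W$ is constructed like $Z$, except that each retention probability in $B$ may be $0$, $\rho$ or $1$.

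We write $O(m;j)$ for a linear combination of terms of order at least $j$, not depending on $H$, whose coefficients have absolute sum at most $Cm$.

Fix an integer $J\ge3$. For a degenerate kernel $g$ of order $j<J$, define
$$[g](H):=\mathbb E\big[g(Z_1^{[J]},\dots,Z_j^{[J]})\,H(Z^{[J]})\big].$$
This is unchanged by symmetrizing $g$.

**Lemma 3.2.** Let $\tau$ be a term of order $j<J$. Let $g_0$ be the density of the signed measure $\mathbb E[\varphi(W_B);W_S\in\cdot\,]$, and put $g:=\Delta_Sg_0$. Then
$$\tau=[g]+O(1;j+1).$$
Consequently,
$$\tau=\sum_{l=j}^{J-1}[g^{(l)}]+O(1;J),\qquad g^{(j)}=g,$$
where the degenerate kernels $g^{(l)}$ of order $l$ depend linearly and boundedly on $\varphi$, and polynomially on $\rho$.

*Proof.* Assumption 1.2(1) gives $\|g\|_\infty\le C\|\varphi\|_\infty$. Put $B':=[J]\cup\bigcup_{a\in B}N_a$. Applying (3.2) on $B'\setminus B$ gives
$$\tau(H)=\mathbb E\big[\varphi(W_B)(\Delta_S\Pi_{B'\setminus S}H)(W)\big]+O(1;j+1).$$
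The vector $W_B$ is independent of the coordinates outside $B'$, and those have the same law as in $Z$. The expectation on the right therefore equals
$$\int g(z_S)\,\mathbb E H(z_{B'},Z_{[n]\setminus B'})\,\lambda^{B'}(dz).\tag{3.3}$$
The functional $[g]$ is itself a term of order $j$, with sets $[j]\subseteq[J]$ and with $W=Z^{[J]}$. Its coordinates in $[J]$ are independent of all others. The same calculation with the same $B'$ shows that, up to $O(1;j+1)$, it equals (3.3) with $[j]$ in place of $S$. The two integrals agree because $H$ is symmetric.

For the last assertion, repeat the argument on the remainder at most $J$ times. $\square$

### 3.3. A Stein identity for the unordered sample

Put $G_\rho:=(I+\rho^2K)^{-1}$, so that $\|G_\rho\|\le A$ on $L_0^2$. The operator $\rho^2KG_\rho=I-G_\rho$ has the bounded kernel
$$b_\rho(x,y)=\rho^2k(x,y)-\rho^4\langle k_x,G_\rho k_y\rangle.\tag{3.4}$$
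In particular, $G_\rho^{\otimes r}$ is bounded in the supremum norm on degenerate kernels of order $r$. Let $\Lambda_\rho:=V(b_\rho)/2$. Then $\Lambda_0=0$, $\Lambda_1=\Lambda$, and
$$\partial_\rho\Lambda_\rho=V(\rho\,G_\rho^{\otimes2}k).$$

**Proposition 3.3.** There are symmetric degenerate kernels $v_r(\rho)$ of orders $1\le r<J$, continuous in $\rho$ and bounded by $C$ in $L^\infty$, such that
$$\partial_\rho\mathbb EH(Z)=\operatorname{Cov}\Big(\sum_{r<J}V(v_r)(Z),\,H(Z)\Big)+O(n;J).\tag{3.5}$$
Moreover, $\|v_1\|_\infty\le C/n$ and $\|v_2-\rho G_\rho^{\otimes2}k\|_\infty\le C/n$.

*Proof.* We expand both sides in the functionals $[\,\cdot\,]$ and match the coefficients.

*The derivative.* We have $\partial_\rho\mathbb EH(Z)=\sum_a\mathbb E\Delta_aH(W^{(a)})$, where $W^{(a)}$ keeps $X_a$ with probability one. By Lemma 3.2,
$$\partial_\rho\mathbb EH(Z)=n\sum_{j=1}^{J-1}[d_j]+O(n;J),\tag{3.6}$$
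with symmetric kernels $d_j$ that are bounded by $C$ and polynomial in $\rho$.

To identify the first two, take $H(z)=\prod_a(1+\epsilon f(z_a))$ with bounded $f\in L_0^2$, and let $\epsilon\to0$ with $n$ fixed. By (1.1), the left side of (3.6) is $\epsilon^2n\rho\langle f,Kf\rangle+O(\epsilon^3)$. Terms of order at least $3$ are $O(\epsilon^3)$, and
$$[d_j](H)=\epsilon^j\langle d_j,f^{\otimes j}\rangle(1+O(\epsilon)).$$
Hence $d_1=0$ and $d_2=\rho k$.

*The covariance.* Let $g$ be symmetric and degenerate of order $r<J$, with $\|g\|_\infty\le1$. Use the decomposition (3.1). For each $\varphi_l$, expand $\mathbb E[(\varphi_l-\mathbb E\varphi_l)H]$ by (3.2) and Lemma 3.2. The kernel of order zero vanishes, and all other kernels are bounded by $C$.

For a separated tuple $i$ we have $\mathbb Eg_i(Z_i)=0$. Expand $\mathbb E[g_i(Z_i)H(Z)]$ by (3.2) with $B=\bigcup_lN_{i_l}$. If $S$ misses some $N_{i_l}$, the corresponding term vanishes. Indeed, $Z_{i_l}$ is then independent of every other coordinate appearing in that term, and $g_i$ is centered in $Z_{i_l}$.

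Thus only orders at least $r$ occur. The terms of order exactly $r$ have $S=\{c_1,\dots,c_r\}$ with $c_l\in N_{i_l}$. The pairs $(Z_{i_l},Z_{c_l})$ are independent, so Lemma 3.2 assigns to such a term the kernel $(\bigotimes_lC_{i_lc_l})g$. Here $C_{ac}f$ denotes the density of the signed measure
$$\operatorname{Cov}\big(f(Z_a),\mathbf 1_{\{Z_c\in\cdot\}}\big).$$
Each $C_{ac}$ is a difference of two multiples of conditional expectation operators and has norm at most $2A$ on $L^\infty$. By (1.1) for $Z$,
$$\sum_a\sum_{c\in N_a}C_{ac}=n(I+\rho^2K)\quad\text{on mean-zero functions.}$$
Extending the sum from separated tuples to all of $[n]^r$ adds $O(n^{r-1})$ bounded kernels. After multiplying by $n^{1-r}$, we obtain
$$\operatorname{Cov}(V(g)(Z),H(Z))=n\sum_{j=1}^{J-1}[\mathcal A_{jr}g]+O(n;J).\tag{3.7}$$
The linear operators $\mathcal A_{jr}$ are polynomial in $\rho$, and in $L^\infty$ operator norm they satisfy
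$$\mathcal A_{jr}=\begin{cases}O(1/n),&j<r,\\ (I+\rho^2K)^{\otimes r}+O(1/n),&j=r,\\ O(1),&j>r.\end{cases}$$

*Matching.* The matrix $\mathcal A=(\mathcal A_{jr})$ is an $O(1/n)$ perturbation of a bounded triangular matrix whose diagonal entries have the bounded inverses $G_\rho^{\otimes r}$. For large $n$ it therefore has a bounded inverse, continuous in $\rho$. Set
$$(v_r)_{r<J}:=\mathcal A^{-1}(d_j)_{j<J}.$$
Then (3.5) follows from (3.6) and (3.7). The estimates on $v_1$ and $v_2$ follow from $d_1=0$ and $d_2=\rho k$. $\square$

Every centered function of boundedly many coordinates contributes $O(1;1)$, so $\operatorname{Cov}(V(g),H)=O(n\|g\|_\infty;1)$. Taking $J=3$ in the proposition therefore gives
$$\partial_\rho\mathbb EH(Z)=\operatorname{Cov}\big(\partial_\rho\Lambda_\rho(Z),H(Z)\big)+O(1;1)+O(n;3).\tag{3.8}$$

### 3.4. Integration by parts

Put $t:=1-\rho$ and
$$\operatorname{osc}(H):=\max_{|B|\le C,\ e\in B}\mathbb E|\Delta_eH(Z^B)|.$$

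**Lemma 3.4.** Let $\tau$ be a term, and fix $\beta>0$.

1. If $\tau$ has order at least $j\in\{1,3\}$, then $|\tau(H)|\le C(1+nt)^{-j/2}\|H\|_\infty$.
2. If $\tau$ has order at least $1$, then $|\tau(H)|\le C\operatorname{osc}(H)$. If it has order at least $3$, then
$$|\tau(H)|\le\frac{C\log n}{1+nt}\operatorname{osc}(H)+n^{-\beta}\|H\|_\infty .$$
3. If Assumption 1.3 holds and $\tau$ has order at least $J$, then
$$|\tau(H)|\le Cn^{1/4-J/2}\max_{|B|\le C}\mathbb E|H(Z^B)|+n^{-\beta}\|H\|_\infty .$$

*Proof.* Let $\mathcal F$ record which coordinates of $W$ outside $B$ are fresh, together with the values of those that are not. Given $\mathcal F$, the vector $W_B$ is independent of the fresh coordinates outside $B$. It has a density $u\le A^{|B|}$, by Assumption 1.2(1) and the chain rule. Moving the projections onto $\varphi u$ gives
$$\tau(H)=\mathbb E\big[g(Z_S^B)H(Z^B)\big],\qquad g:=\Delta_S\Pi_{B\setminus S}(\varphi u).\tag{3.9}$$
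The kernel $g$ is $\mathcal F$-measurable, degenerate and bounded by $C$. For $e\in S$ we may thus replace $H$ by $\Delta_eH$, which proves the first claim of (2).

Choose $j$ indices of $S$, and pool them with the fresh indices outside $B$. Let $m\ge j$ be the size of the pool. Given $\mathcal F$ and the other coordinates, the pooled coordinates of $Z^B$ are i.i.d. Since $H$ is symmetric, we may replace $g$ in (3.9) by its average $\bar g$ over all ordered choices of $j$ distinct pooled coordinates. Lemma 3.1 gives, conditionally,
$$\|\bar g\|_p\le C_pm^{-j/2},\qquad\text{and}\qquad\|\bar g\|_p\le Cp/m\quad\text{if }j=2.$$
The variable $m-j$ is binomial with parameters $n-|B|$ and $t$. Hence $\mathbb Em^{-j/2}\le C(1+nt)^{-j/2}$, which proves (1).

For the second claim of (2), take $j=2$ and a third index $e\in S$. The average $\bar g$ still has mean zero in coordinate $e$, so $\tau(H)=\mathbb E[\bar g\,\Delta_eH(Z^B)]$. Suppose $nt$ exceeds a large multiple of $\log n$. Then $m\ge nt/4$ and $|\bar g|\le C\log n/m$ outside an event of probability $n^{-\beta-1}$. For smaller $t$, use $|\bar g|\le C$.

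For (3), note that given $\Theta$ the coordinates of $W$ are independent, with densities between $\varepsilon_a$ and $A$. We may therefore generate $W_a$ as a draw from $\lambda$ with probability $\varepsilon_a$, and from a residual law otherwise. Call the former coordinates fresh, and include $\Theta$ in $\mathcal F$. The preceding argument applies, and now $m\ge cn$ except with probability $Ce^{-cn}$. Take $j=J$ and apply Markov's inequality with a large fixed $p$. $\square$

### 3.5. Control of the weights

For $z\in\mathcal X^n$ define
$$\xi:=n^{-1/2}\sum_ak_{z_a}\in L_0^2,\qquad T:=|V(k)|+\|\xi\|_2^2 .$$

**Lemma 3.5.** Uniformly in $\rho$:

1. $\mathbb P(T(Z)>u)\le Ce^{-cu}$ for $u\ge0$.
2. $|\Lambda_\rho|+|\partial_\rho\Lambda_\rho|\le C_1(T+1)$ for a constant $C_1$.
3. Changing one coordinate from $y$ to $y'$ changes $T$ and $\Lambda_\rho$ by at most
$$Cn^{-1/2}\big(1+\|\xi\|_2+|\xi(y)|+|\xi(y')|\big)\le C'.$$

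*Proof.* Up to a bounded diagonal term, $\|\xi\|_2^2$ is $V$ of the degenerate kernel $\langle k_x,k_y\rangle$. So (1) follows from Lemma 3.1(2). By (3.4),
$$2\Lambda_\rho=\rho^2V(k)-\rho^4\langle\xi,G_\rho\xi\rangle+\frac{\rho^4}n\sum_a\langle k_{z_a},G_\rho k_{z_a}\rangle ,$$
which gives (2). Changing one coordinate changes $\xi$ by $O(n^{-1/2})$ in supremum norm, and changes $V(k)$ by $2n^{-1/2}(\xi(y')-\xi(y))+O(1/n)$. Together with $\|\xi\|_\infty\le C\sqrt n$, this gives (3). $\square$

For $R\ge0$ we use the cutoff
$$\chi_R:=\exp\big(-(2C_1+1)(T-R)_+\big).$$
By Lemma 3.5,
$$\chi_Re^{\Lambda-\Lambda_\rho}\le C\exp\big(2C_1R-(T-R)_+\big),\tag{3.10}$$
and changing one coordinate multiplies the left side by at most $C$.

## 4. Proof of Main Results

### 4.1. The expansion in total variation

*Proof of Theorem 1.4.* Apply Proposition 3.3 with $J=s+3$, and put
$$\Psi_\rho:=\sum_{r<J}V(v_r(\rho))-\partial_\rho\Lambda_\rho .$$
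By Lemma 3.1 and the estimates on $v_1$ and $v_2$,
$$\|\Psi_\rho(Z(\rho'))\|_p\le C_pn^{-1/2}\qquad\text{for all }\rho,\rho'\in[0,1].\tag{4.1}$$
Let $\bar\Psi_\rho$ be $\Psi_\rho$ truncated to $[-1,1]$. Let $e_\rho:=\mathbb E(\partial_\rho\Lambda_\rho+\Psi_\rho)(Z(\rho))$, which is bounded. Take $R=M'\log n$, with a constant $M'$ chosen below, and define
$$w_\rho:=\chi_R\exp\Big(\Lambda-\Lambda_\rho+\int_\rho^1(\bar\Psi_u-e_u)\,du\Big).$$
By (3.10), $\|w_\rho\|_\infty\le n^C$ and $w_\rho(Z^B)\le Cw_\rho(Z)$ for $|B|\le C$.

Let $h:\mathcal X^n\to[0,1]$ be symmetric and measurable. The derivative of the weight cancels the covariance in (3.5), apart from the truncation:
$$\frac d{d\rho}\mathbb E[hw_\rho(Z)]=\mathbb E\big[(\Psi_\rho-\bar\Psi_\rho)hw_\rho(Z)\big]+O(n;J)(hw_\rho).$$
By (4.1), $\mathbb E|\Psi_\rho-\bar\Psi_\rho|$ is smaller than any fixed power of $1/n$. Lemma 3.4(3) with large $\beta$ now gives
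$$\Big|\frac d{d\rho}\mathbb E[hw_\rho(Z)]\Big|\le Cn^{-s/2-1/4}\,\mathbb Ew_\rho(Z)+Cn^{-s}.$$
Take $h=1$ first. Since $w_1=\chi_R\le1$, Gronwall's inequality shows that $\mathbb Ew_\rho(Z(\rho))\le C$ for all $\rho$. Now integrate over $[0,1]$ with general $h$. If $M'$ is large enough that $\mathbb P(T(X)>R)\le n^{-s}$, we obtain
$$\Big|\mathbb Eh(X)-\int hw_0\,d\lambda^n\Big|\le Cn^{-s/2}.\tag{4.2}$$
Both $P$ and $w_0\lambda^n$ are symmetric, so (4.2) bounds their distance in total variation.

It remains to replace $w_0$ by the weight in the statement. For $s\ge2$ put $b_r:=\int_0^1v_r(\rho)\,d\rho$, and for $s=1$ put $b_1:=0$ and $b_2:=b/2$. These kernels satisfy the stated bounds. Let
$$\Xi:=\Lambda+\int_0^1\Psi_\rho\,d\rho-\Lambda^{(s)}.$$
This equals $V(b_{s+2})$ for $s\ge2$, and $\int_0^1\Psi_\rho\,d\rho$ for $s=1$. In both cases $\|\Xi\|_p\le C_pn^{-s/2}$ under $P$ and under $\lambda^n$.

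By Lemmas 3.1 and 3.5 we can choose $M_0$ with $P(\Lambda^{(s)}>M_0\log n)\le n^{-s}$. Given $M\ge M_0$, enlarge $M'$ so that $\lambda^n(T>R)\le n^{-M-s}$. Put
$$\Omega:=\Big\{\Lambda^{(s)}\le M\log n,\ \ T\le R,\ \ |\Xi|\le1,\ \ \int_0^1|\Psi_\rho-\bar\Psi_\rho|\,d\rho\le n^{-s}\Big\}.$$
Then $P(\Omega^c)\le Cn^{-s}$. Consider the unnormalized measure
$$d\tilde\nu:=\exp\Big(\Lambda^{(s)}-\int_0^1e_\rho\,d\rho\Big)\mathbf 1_{\{\Lambda^{(s)}\le M\log n\}}\,d\lambda^n.$$
Its density is at most $Cn^M$. Each of the last three conditions defining $\Omega$ fails with $\lambda^n$-probability at most $Cn^{-M-s}$. Hence $\tilde\nu(\Omega^c)\le Cn^{-s}$.

On $\Omega$, the density of $\tilde\nu$ is $w_0\,(1+O(|\Xi|+n^{-s}))$. Applying (4.2) with $h=|\Xi|\mathbf 1_\Omega$ gives
$$\int_\Omega|\Xi|w_0\,d\lambda^n\le\mathbb E|\Xi(X)|+Cn^{-s/2}\le Cn^{-s/2}.$$
Thus $\tilde\nu$ is within $Cn^{-s/2}$ of $P$ in total variation. In particular its mass is $1+O(n^{-s/2})$, and normalizing completes the proof. $\square$

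### 4.2. The coupling without noise

*Proof of Theorem 1.6.* Put $\delta_n:=n^{-1/2}\log^{5/2}n$. For $0\le R\le M'\log n$, define
$$\gamma_\rho:=\int_\rho^1\mathbb E\,\partial_u\Lambda_u(Z(u))\,du,\qquad w_\rho:=\chi_Re^{\Lambda-\Lambda_\rho-\gamma_\rho},\qquad\mu_R:=w_0\lambda^n.$$
Here $|\gamma_\rho|\le C(1-\rho)$. By (3.8), for every fixed bounded symmetric $h$,
$$\frac d{d\rho}\mathbb E[hw_\rho(Z)]=\big(O(1;1)+O(n;3)\big)(hw_\rho).\tag{4.3}$$

*Step 1: slowly varying test functions.* Let $\psi(x):=1/(1+e^{-x})$. For a nonempty compact set $\mathcal K\subseteq\mathcal X^n$ and $u\in\mathbb R$, put
$$h:=\psi(u-d(\cdot,\mathcal K)),\qquad h':=\psi'(u-d(\cdot,\mathcal K)).$$
These functions are symmetric and Borel, because the sets $\{d(\cdot,\mathcal K)\le L\}$ are closed. We also allow $h=1$ with $h'=0$.

Since $|(\log\psi')'|\le1$, changing boundedly many coordinates of $z$ changes $h$ by at most $Ch'(z)$. Now compare $Z^B$ with the vector obtained by resampling its coordinate $e\in B$ once more. The two values $y,y'$ of that coordinate have law $\lambda$ and are independent of $Z$. Lemma 3.5(3) and the bound $\int|\xi|\,d\lambda\le\|\xi\|_2$ therefore give
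$$\operatorname{osc}(hw_\rho)\le C\,\mathbb E[h'w_\rho(Z)]+Cn^{-1/2}\,\mathbb E\big[(1+\|\xi\|_2)w_\rho(Z)\big].$$
By (3.10), $w_\rho\le n^{-2}$ whenever $T$ exceeds a sufficiently large multiple of $\log n$. Hence
$$(1+\|\xi\|_2)w_\rho\le C\sqrt{\log n}\,w_\rho+C/n.$$
Put $\omega_\rho:=n\log n/(1+n(1-\rho))$, so that $\int_0^1\omega_\rho\,d\rho\le C\log^2n$. From (4.3) and Lemma 3.4(2),
$$\Big|\frac d{d\rho}\mathbb E[hw_\rho(Z)]\Big|\le C_2\,\omega_\rho\Big(\mathbb E[h'w_\rho(Z)]+\sqrt{\tfrac{\log n}n}\,\mathbb Ew_\rho(Z)+\tfrac1n\Big).\tag{4.4}$$

*Step 2: total mass and truncation.* With $h=1$, (4.4) and Gronwall's inequality give $\mathbb Ew_\rho(Z(\rho))\le2$ and
$$\mu_R(\mathcal X^n)=\mathbb E\chi_R(X)+O(\delta_n)=1+O(e^{-cR}+\delta_n).\tag{4.5}$$
Choose $R_0$ of order $\log n$ with $e^{-cR_0}\le1/n$. Choose $M_0$ so that $T\le R_0+1$ implies $\Lambda\le M_0\log n$. Given $M\ge M_0$, fix $M'$ so that $R_*:=M'\log n$ satisfies $R_*\ge R_0+1$ and $\lambda^n(T>R_*)\le n^{-M-1}$.

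On $\{T>R_0+1\}$ we have $\chi_{R_0}\le\chi_{R_*}/2$, and everywhere $\chi_{R_0}\le\chi_{R_*}$. By (4.5),
$$\mu_{R_*}(T>R_0+1)\le2(\mu_{R_*}-\mu_{R_0})(\mathcal X^n)\le C\delta_n.$$
The measure $e^{\Lambda-\gamma_0}\mathbf 1_{\{\Lambda\le M\log n\}}\lambda^n$ agrees with $\mu_{R_*}$ on $\{T\le R_0+1\}$. It is dominated by $\mu_{R_*}$ on $\{T\le R_*\}$, and it gives mass at most $C/n$ to $\{T>R_*\}$. After normalizing, we find
$$\|\mu_{R_*}-\nu_\Lambda\|_{TV}\le C\delta_n.\tag{4.6}$$

*Step 3: proof of (1).* Take $R=R_*$, and let $h_\rho$ be the test function of Step 1 with
$$u=u(\rho):=\log n+C_2\int_\rho^1\omega_x\,dx.$$
Then $\partial_\rho h_\rho=-C_2\omega_\rho h'_\rho$, which offsets the first term in (4.4). Integrating over $[0,1]$ gives
$$\mathbb E[h_1\chi_{R_*}(X)]\le\int h_0\,d\mu_{R_*}+C\delta_n.$$
On $\mathcal K$ we have $h_1\ge1-1/n$. Also $h_0\le1/n$ wherever $d(\cdot,\mathcal K)>L$, where $L:=u(0)+\log n\le C\log^2n$. Using Lemma 3.5(1) and (4.6), we conclude that
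$$\mathbb P(X\in\mathcal K)\le\nu_\Lambda\big(d(\cdot,\mathcal K)\le L\big)+C\delta_n$$
for every compact $\mathcal K$.

The relation $\{(x,y):d(x,y)\le L\}$ is closed. For a closed relation on Polish spaces, such a family of inequalities yields a coupling that charges the relation with probability at least $1-C\delta_n$ (Strassen (1965, Theorem 11), together with inner regularity). This proves (1).

*Step 4: proof of (2).* Put $\rho_1:=1-L/(2n)$. Take $R=c_0\log L\le R_*$, with $c_0$ so small that (3.10) gives $\|w_\rho\|_\infty\le CL^{1/4}$. For any symmetric $h$ with values in $[0,1]$, (4.3) and Lemma 3.4(1) give
$$\Big|\mathbb E[hw_{\rho_1}(Z(\rho_1))]-\int h\,d\mu_R\Big|\le CL^{1/4}\int_0^{\rho_1}\frac{n\,d\rho}{(1+n(1-\rho))^{3/2}}\le CL^{-1/4}.$$
By Lemma 3.5(2), $|\log(w_{\rho_1}/\chi_R)|\le Cn^{-1/2}(T+1)$. The exponential tail of $T$ then gives $\mathbb E|w_{\rho_1}(Z(\rho_1))-1|\le CL^{-c}$. So the permuted vector $Z(\rho_1)$ is within $CL^{-c}$ of $\mu_R$ in total variation.

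Since $\mu_R\le\mu_{R_*}$, (4.5) and (4.6) show that $\mu_R$ is within $CL^{-c}$ of $\nu_\Lambda$. Finally, $Z(\rho_1)$ differs from $X$ in at most $L$ coordinates, except with probability $e^{-L/6}$. Composing these couplings proves (2). $\square$

## 5. Optimal rate of convergence

We begin with two examples on $[0,1]$. In both, $\lambda$ is Lebesgue measure and $f:=\mathbf 1_{[0,1/2]}-\mathbf 1_{(1/2,1]}$.

**The rate in Theorem 1.4 is attained for $s=1$.** Split the indices into independent triples. In each triple, let $(\Theta_a)$ be uniform signs conditioned to have product $1$. Given $\Theta$, let the $X_a$ be independent with densities $1+\Theta_af/2$. Assumptions 1.1 and 1.3 hold and $k=0$, so $\nu_\Lambda=\lambda^n$. The characteristic function of $\sum_af(X_a)$ is
$$\big(\cos^3u-\tfrac i8\sin^3u\big)^{n/3}.$$
At $u=n^{-1/2}$ its imaginary part is asymptotic to $-e^{-1/2}/(24\sqrt n)$, while under $\lambda^n$ the imaginary part is zero. Hence $d_{TV}(P,\nu_\Lambda)\ge cn^{-1/2}$.

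**Noise cannot be omitted from Theorem 1.4.** Let $X$ have density $1+\frac12\prod_af(x_a)$. Every proper subfamily is i.i.d., so a path is a dependency graph. All conditional densities lie in $[1/2,3/2]$ and $k=0$, so Assumption 1.2 holds. Nevertheless $d_{TV}(P,\lambda^n)=1/4$. Some observations must therefore be changed in Theorem 1.6.

We finish by returning to the conjecture of Dey and Terlov (2022). For noisy data, the exact constant for one quantile follows from a classical lattice computation, which we include for completeness.

Let the data be real, with average distribution function $F$. Fix $\alpha\in(0,1)$, let $F(m)=\alpha$, and put $Q:=X_{(\lfloor n\alpha\rfloor+1)}$. Let $N(x):=|\{a:X_a\le x\}|$, and write $n\sigma^2(x)$ and $n\kappa(x)$ for its second and third cumulants. Below, $\Phi$ and $\phi$ are the standard normal distribution and density functions.

**Proposition 5.1.** Suppose the data clamped to a fixed interval around $m$ satisfy Assumptions 1.1 and 1.3. Suppose also that, uniformly in $n$, $F$ has three and $\sigma^2$ has two bounded derivatives on that interval, and $\theta:=F'(m)$ is bounded below. With $\sigma=\sigma(m)$ and $\kappa=\kappa(m)$, uniformly in $z$,
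$$\mathbb P\Big(\frac{\theta\sqrt n}{\sigma}(Q-m)\le z\Big)=\Phi(z)+\frac{\phi(z)}{\sqrt n}(a_0+a_2z^2)+O(n^{-1}),$$
where
$$a_0=\frac{n\alpha-\lfloor n\alpha\rfloor-\frac12}{\sigma}-\frac\kappa{6\sigma^3},\qquad a_2=\frac{\sigma F''(m)}{2\theta^2}-\frac{\sigma'(m)}\theta+\frac\kappa{6\sigma^3}.$$

*Proof.* Let $x$ be close to $m$. Given $\Theta$, the event $\{X_a\le x\}$ has probability in $[c\varepsilon_a,1-c\varepsilon_a]$. Hence $\sigma^2(x)\ge c$ and $|\mathbb Ee^{iuN(x)}|\le Ce^{-cnu^2}$ for $|u|\le\pi$.

The $r$th cumulant of $N(x)$ is at most $nr^{r-2}(2D)^{r-1}$ in absolute value (Féray, Méliot and Nikeghbali (2016, Chapter 9)). Thus for $|u|\le c$,
$$\log\mathbb Ee^{iu(N(x)-nF(x))}=-\tfrac12n\sigma^2(x)u^2-\tfrac i6n\kappa(x)u^3+O(nu^4).$$
Put $j:=\lfloor n\alpha\rfloor+1$, and insert these estimates in the inversion formula
$$\mathbb P(Q\le x)=\mathbb P(N(x)\ge j)=\frac12+\frac1{2\pi}\int_{-\pi}^\pi\frac{\mathbb E\sin\big(u(N(x)-j+\frac12)\big)}{2\sin(u/2)}\,du.$$
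Since $2\sin(u/2)=u(1+O(u^2))$, this gives
$$\mathbb P(Q\le x)=\Phi(y)+\frac{\kappa(x)(y^2-1)\phi(y)}{6\sigma^3(x)\sqrt n}+O(n^{-1}),\qquad y:=\frac{nF(x)-j+\frac12}{\sigma(x)\sqrt n}.$$
The function $\kappa$ is Lipschitz, since $n\kappa$ is a sum of $O(n)$ joint cumulants of indicators, each Lipschitz in $x$. For $x=m+\sigma z/(\theta\sqrt n)$ with $|z|\le\log n$, Taylor's formula gives
$$y=z+\frac1{\sqrt n}\Big(\frac{n\alpha-j+\frac12}\sigma+\Big(\frac{\sigma F''(m)}{2\theta^2}-\frac{\sigma'(m)}\theta\Big)z^2\Big)+O\Big(\frac{1+|z|^3}n\Big).$$
Substitution proves the claim in this range. Monotonicity covers $|z|>\log n$. $\square$

For these data, $\sqrt n$ times the Kolmogorov distance equals $\sup_z\phi(z)|a_0+a_2z^2|+O(n^{-1/2})$. The conjectured upper bound therefore holds in this class, and the conjectured lower bound holds exactly when $|a_0|+|a_2|$ stays away from zero.

For the median of the Gaussian moving average in Proposition 2.1, symmetry gives $F''(m)=\sigma'(m)=\kappa=0$. The distance is then asymptotic to $1/(2\sigma\sqrt{2\pi n})$ along even $n$, but it is $O(1/n)$ along odd $n$.
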